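\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rad}{\operatorname{rad}}

\title[Sequential Soft Classification with Many Classes]{The Shape of the Stopping Region in Bayesian Sequential Soft Classification with Many Classes}
\author{Claude}
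\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the sequential classification of a Brownian motion's drift among $n$ classes when the observer reports probabilities, is scored by cross-entropy, and pays $c$ per unit of time. The topology of the stopping region turns out to be governed by the balls of radius $\sqrt{2c}$ about the class means. For every configuration of means, the \v{C}ech complex of these balls is a retract of the stopping region, and any additional topological feature disappears once $c$ is more than doubled. For equidistant classes we prove that the free boundary is a real-analytic radial graph in the log-odds, and we find the exact homotopy type of the stopping region away from $n-1$ explicit critical signal-to-noise ratios. In contrast with hard classification, the stopping region can have holes of every dimension.
\end{abstract}

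\maketitle

\section{Introduction and problem set-up}

The sequential testing problem for the drift of a Brownian motion \cite{peskir,shiryaev} ends with a definite choice between two hypotheses. Campbell and Zhang \cite{cz} replaced this choice by a probability forecast and solved the resulting \emph{soft classification} problem. Here we take up that problem for an arbitrary number of classes.

Fix $n\geq2$ distinct vectors $\mu_1,\dots,\mu_n\in\R^d$, a $d$-dimensional Brownian motion $W$, and an independent label $\theta\in\{1,\dots,n\}$. The observer sees
\[X_t=\mu_\theta t+W_t,\]
where the noise level has been absorbed into the means. The prior $\pi$ of $\theta$ belongs to the probability simplex $\cP$. We write $e_1,\dots,e_n$ for the vertices of $\cP$, and $\cP_S$ for the face of priors carried by a nonempty set $S$ of labels. Set
\[m(\pi):=\sum_i\pi_i\mu_i,\qquad v(\pi):=\sum_i\pi_i|\mu_i-m(\pi)|^2,\qquad \alpha_{ij}:=|\mu_i-\mu_j|.\]
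By Bayes' rule the posterior $\Pi=\Pi^\pi$ has coordinates
\begin{equation}\label{eq:bayes}
\Pi^i_t=\frac{\pi_iL^i_t}{Z^\pi_t},\qquad L^i_t:=e^{\mu_i\cdot X_t-|\mu_i|^2t/2},\qquad Z_t^\pi:=\sum_j\pi_jL^j_t.
\end{equation}
It is a diffusion on $\cP$ with $d\Pi^i_t=\Pi^i_t(\mu_i-m(\Pi_t))\cdot d\overline W_t$, where $\overline W_t:=X_t-\int_0^tm(\Pi_u)du$ is the innovation process. Its law depends on the means only through the distances $\alpha_{ij}$.

At a stopping time $\tau$ of $X$ the observer reports a probability vector $p$ and pays $c\tau-\log p_\theta$, where $c>0$. The best report is $\Pi_\tau$, so we are led to
\begin{equation}\label{eq:problem}
V_*(\pi):=\inf_\tau\E_\pi[c\tau+g(\Pi_\tau)],\qquad g(\pi):=-\sum_i\pi_i\log\pi_i,
\end{equation}
with the infimum over a.s.\ finite stopping times. The optimal rule is determined by the stopping region $\cD_c:=\{V_*=g\}$ and its complement, the continuation region $\cC_c$.

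When $n=2$, it is shown in \cite{cz} that the answer depends on $K:=\alpha_{12}^2/c$. If $K>8$ then $\cD_c$ consists of two intervals, while if $K\leq8$ they have merged and no observation is ever taken. Our starting point is that $K\leq 8$ holds exactly when the closed balls of radius $\sqrt{2c}$ about $\mu_1$ and $\mu_2$ meet. For general $n$, the intersection pattern of such balls is recorded by their \emph{\v{C}ech complex}
\begin{equation}\label{eq:cech}
\cN_c:=\bigcup\left\{\cP_S:\ \rad(S)^2\leq2c\right\},\qquad \rad(S):=\min_{x\in\R^d}\max_{i\in S}|\mu_i-x|.
\end{equation}
By the nerve theorem \cite[Section III.2]{eh}, $\cN_c$ is homotopy equivalent to the union of the balls.

Our first result, Theorem \ref{thm:cech}, holds for all means and all costs. It says that $\cN_c$ is a retract of $\cD_c$, so that each component, loop and cavity of the union of balls is present in the stopping region at the same value of $c$. It also says that no other feature of $\cD_c$ survives when the cost is raised beyond $2c$. We do not prove that such short-lived features are always absent. We are able to exclude them for strong signals, and under the strict form of the following condition, which is used only in Section \ref{sec:fb}. Put
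\[r_i(\pi):=|\mu_i-m(\pi)|^2-2c,\qquad r(\pi):=\sum_i\pi_ir_i(\pi)=v(\pi)-2c.\]

\begin{assumption}\label{ass}\
\begin{itemize}
\item[(A1)] The means $\mu_1,\dots,\mu_n$ are affinely independent;
\item[(A2)] There is an $s\in(0,1)$ such that $\Xi(\pi):=\sum_i\pi_ir_i(\pi)\log(\pi_i/s)\leq0$ for all $\pi\in\cP$.
\end{itemize}
\end{assumption}

We say that (A2) holds \emph{strictly} if $\Xi<0$ on $\cP$. The assumption covers the standard model in which exactly one coordinate of $X$ has a drift.

\begin{example}[Equidistant classes]\label{ex:equi}
Suppose $\alpha_{ij}=\alpha$ for all $i\neq j$, and $K:=\alpha^2/c>4$. Then (A1) holds and $|\mu_i-m(\pi)|^2=\frac{\alpha^2}{2}(1-2\pi_i+|\pi|^2)$. With $s:=1-4/K$ this gives $r_i=\frac{\alpha^2}{2}[(s-\pi_i)+(|\pi|^2-\pi_i)]$. Since $\sum_i\pi_i(|\pi|^2-\pi_i)=0$, we obtain
\[\Xi(\pi)=-\frac{\alpha^2}{2}\sum_i\pi_i\left[(\pi_i-s)\log\frac{\pi_i}{s}+(\pi_i-|\pi|^2)\log\frac{\pi_i}{|\pi|^2}\right]\leq0.\]
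Equality forces every nonzero $\pi_i$ to equal $s$. Thus (A2) holds, and it holds strictly unless $K/(K-4)$ is an integer.
\end{example}

\begin{example}[Nearly equidistant classes]\label{ex:near}
The function $\Xi$ is jointly continuous in $\pi$ and the means, and $\cP$ is compact. Hence, if $K/(K-4)$ is not an integer, (A1) and the strict form of (A2) persist under all sufficiently small perturbations of the means in Example \ref{ex:equi}.
\end{example}

The paper proceeds as follows. After discussing earlier work in Section \ref{sec:lit}, we prove the general theorem in Section \ref{sec:cech}. Section \ref{sec:fb} analyzes the free boundary under Assumption \ref{ass}. Section \ref{sec:ratio} follows the stopping region as the information ratio varies, and Section \ref{sec:illustration} gives examples and a comparison with hard classification. Open questions are collected in Section \ref{sec:conclusion}.

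\subsection{Related Literature}\label{sec:lit}
The use of posterior entropy to decide when to stop sampling goes back to Lindley \cite{lindley} and DeGroot \cite{degroot}. For a Brownian signal and two classes, \cite{cz} treats a family of smooth losses and writes the value function in terms of a convex envelope. Finite horizon and game versions are studied in \cite{czmfg}, and general binary posterior martingales in \cite{ce}. Morris and Strack \cite{ms} also reduce two-state sampling problems to static ones, and observe that with more states not every law of the terminal posterior can be reached by stopping. Least-squares estimation of a scalar drift with a general prior is considered in \cite{ekv}. We are not aware of an earlier description of the optimal stopping region in \eqref{eq:problem} for $n\geq3$.

More is known for hard classification. The set of priors at which a given hypothesis is accepted is convex \cite{abg}. Brownian problems with three hypotheses are solved in \cite{zs,epz}, the second of which has the geometry of Example \ref{ex:equi} with $n=3$. Structural results for several independent signals appear in \cite{ew}.

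Several of our tools are borrowed. The information identity in Lemma \ref{lem:identities} is a stopped form of Duncan's theorem \cite{duncan}. The relation between sublevel sets of variance-type functionals and simplicial complexes is developed by Adams, M\'emoli, Moy and Wang \cite{ammw}. Lemma \ref{lem:myopic} is a Euclidean form of their result for finite spaces, and they too compare filtrations by linear homotopies. Their sets are given by an explicit formula, whereas $\cD_c$ is the solution of a free boundary problem. Finally, it is classical in obstacle problems to prove star-shapedness with the dilation field $y\cdot\nabla$, and to perturb a direction of monotonicity into a cone (see \cite{kawohl,psu}). The new ingredients are a segment property of $\cD_c$ (Lemma \ref{lem:segment}) and a quadratic correction which makes the dilation argument work for the posterior process (Proposition \ref{prop:P}).

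\section{The stopping region and the \v{C}ech complex}\label{sec:cech}

We realize $X$ as the coordinate process on path space, so that one stopping time can be used under every prior. Let $\PP_i$ be the law of $X$ given $\theta=i$, let $\PP_\pi=\sum_i\pi_i\PP_i$, and let $\cT_b$ be the set of bounded stopping times. By truncation, the infimum in \eqref{eq:problem} may be taken over $\cT_b$.

For $\tau\in\cT_b$ the risk is the expectation of $Z^\pi_\tau(c\tau+g(\Pi^\pi_\tau))$ under Wiener measure. This is continuous in $\pi$, and it is concave because the positively homogeneous extension of $g$ is concave. Hence $V_*$ is concave and upper semicontinuous. A finite concave function on a polytope is also lower semicontinuous \cite[Theorem 10.2]{rock}, so $V_*$ is continuous and $\cD_c$ is compact. The general theory \cite{peskir,shiryaev} now shows that $\tau_*:=\inf\{t\geq0:\Pi_t\in\cD_c\}$ is optimal, and therefore
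\begin{equation}\label{eq:mean.time}
c\,\E_\pi[\tau_*]\leq V_*(\pi)\leq\log n.
\end{equation}
Note also that $\cD_c$ increases with $c$. The main result of the section is the following.

\begin{theorem}\label{thm:cech}
For any distinct means $\mu_1,\dots,\mu_n\in\R^d$ and any $c>0$:
\begin{enumerate}[(i)]
\item A face $\cP_S$ is contained in $\cD_c$ if and only if $\rad(S)^2\leq2c$. The continuation region is empty if the means fit in a closed ball of radius $\sqrt{2c}$, and otherwise it is nonempty and path connected.
\item There is a retraction $\Phi_c:\cD_c\to\cN_c$, that is, a continuous map fixing every point of $\cN_c$.
\item For every $c'>2c$, the inclusion $\cD_c\hookrightarrow\cD_{c'}$ is homotopic within $\cD_{c'}$ to $\Phi_c$.
\end{enumerate}
\end{theorem}

We begin by rewriting \eqref{eq:problem} in terms of the error made in predicting the drift. Write $m^\pi_t:=m(\Pi^\pi_t)$. By \eqref{eq:bayes} this is a function of $(t,X_t)$, so it is defined under every $\PP_i$, even when $\pi_i=0$. Let
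\[G:=2(g-V_*),\qquad J_\tau(\pi):=\E_\pi\int_0^\tau r(\Pi^\pi_t)\,dt.\]

\begin{lemma}\label{lem:identities}
For all $\pi,q\in\cP$, all labels $i$ and all $\tau\in\cT_b$,
\begin{align}
2\,\E_i\left[\log(L^i_\tau/Z^\pi_\tau)\right]&=\E_i\int_0^\tau|\mu_i-m^\pi_t|^2dt,\label{eq:KL}\\
J_\tau(q)&\leq\sum_iq_i\,\E_i\int_0^\tau\left(|\mu_i-m^\pi_t|^2-2c\right)dt,\label{eq:mismatch}
\end{align}
with equality in \eqref{eq:mismatch} when $q=\pi$. Moreover, $G=\sup_{\tau\in\cT_b}J_\tau$.
\end{lemma}

\begin{proof}
It\^o's formula gives $d\log Z^\pi_t=m^\pi_t\cdot dX_t-\frac12|m_t^\pi|^2dt$. Under $\PP_i$ we therefore have
\[d\log(L^i_t/Z^\pi_t)=(\mu_i-m^\pi_t)\cdot dW_t+\tfrac12|\mu_i-m^\pi_t|^2dt.\]
The integrands are bounded, and \eqref{eq:KL} follows. Conditioning on the observations up to time $t$ shows that the right side of \eqref{eq:mismatch} equals $J_\tau(q)+\E_q\int_0^\tau|m^q_t-m^\pi_t|^2dt$, which proves the second claim. Finally, multiply \eqref{eq:KL} by $\pi_i$ and sum. As $L^i/Z^\pi=\Pi^i/\pi_i$ when $\pi_i>0$, this yields $2(g(\pi)-\E_\pi[g(\Pi_\tau)])=\E_\pi\int_0^\tau v(\Pi_t)dt$, and the formula for $G$ follows.
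\end{proof}

Next we place $\cD_c$ between two explicit sets. Let $\cM_c:=\{v\leq2c\}$, which is where a myopic observer would stop.

\begin{lemma}\label{lem:myopic}
We have $\max_{\cP_S}v=\rad(S)^2$ and $\cN_c\subset\cD_c\subset\cM_c$. Furthermore, $\cN_c$ is a strong deformation retract of $\cM_c$.
\end{lemma}

\begin{proof}
The formula $v(\pi)=\min_x\sum_i\pi_i|\mu_i-x|^2$ shows that $v$ is concave, and the minimax theorem gives the first claim. If $\pi\in\cP_S$ then $\Pi^\pi$ remains in $\cP_S$. When $\rad(S)^2\leq2c$ this forces $J_\tau(\pi)\leq0$ for all $\tau$, so $\cN_c\subset\cD_c$. If $v(\pi)>2c$ then $J_t(\pi)>0$ for small deterministic $t$, so $\cD_c\subset\cM_c$.

For the last claim, we remove from $\cP$ the relative interiors of the faces not in $\cN_c$, one at a time and in order of decreasing dimension. When its turn comes, such a face $\cP_S$ is maximal in the remaining complex. Choose $z$ in its relative interior with $v(z)>2c$. Move each $\pi\in\cM_c\cap\cP_S$ along the ray from $z$ until it reaches the relative boundary of $\cP_S$, and keep all other remaining points fixed. Since $v$ is concave and $v(\pi)<v(z)$, the value of $v$ does not increase during this motion, so the motion stays in $\cM_c$. Concatenating these deformations proves the lemma.
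\end{proof}

The deformation just constructed need not stay in $\cD_c$, since the observer may well continue at points where $v<2c$. We therefore need a supply of paths along which stopping remains optimal. The idea is to keep the predictor $m^\pi$ fixed while the prior moves.

\begin{lemma}\label{lem:segment}
Let $\pi\in\cD_c$, and suppose $\pi=(1-z)q+zq'$ with $z\in[0,1]$, $q\in\cP_S$ and $q'\in\cP$. If
\begin{equation}\label{eq:segment}
(1-z)\rad(S)^2+z\max_{i\in S}\sum_jq'_j\alpha_{ij}^2\leq2c,
\end{equation}
then the line segment from $\pi$ to $q$ lies in $\cD_c$. In particular, taking $z=1$, this conclusion holds for every $q\in\cP_S$ provided
\begin{equation}\label{eq:segment2}
\sum_j\pi_j\alpha_{ij}^2=v(\pi)+|\mu_i-m(\pi)|^2\leq2c\quad\text{for all }i\in S.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\tau\in\cT_b$. Concavity of the logarithm gives $\log Z^\pi_\tau\geq(1-z)\log Z^q_\tau+z\sum_jq'_j\log L^j_\tau$. Applying \eqref{eq:KL} with the priors $\pi$, $q$ and $e_j$, we find
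\[\E_i\int_0^\tau|\mu_i-m^\pi_t|^2dt\leq(1-z)\,\E_i\int_0^\tau|\mu_i-m^q_t|^2dt+z\sum_jq'_j\alpha_{ij}^2\,\E_i[\tau].\]
Now average over $i$ with weights $q_i$. The first expectation on the right becomes $\E_q\int_0^\tau v(\Pi^q_t)dt\leq\rad(S)^2\,\E_q[\tau]$. By \eqref{eq:segment}, the linear function
\[p\mapsto\sum_ip_i\,\E_i\int_0^\tau\left(|\mu_i-m^\pi_t|^2-2c\right)dt\]
is therefore nonpositive at $p=q$. At $p=\pi$ it equals $J_\tau(\pi)\leq G(\pi)=0$. Hence it is nonpositive on the whole segment, and by \eqref{eq:mismatch} so is $J_\tau$. Since $\tau$ was arbitrary, $G$ vanishes on the segment.
\end{proof}

These lemmas combine to give the theorem.

\begin{proof}[Proof of Theorem \ref{thm:cech}]
Apart from connectedness, (i) is contained in Lemma \ref{lem:myopic}. If $\pi\in\cC_c$, then Lemma \ref{lem:identities} and \eqref{eq:mean.time} give $\E_\pi\int_0^{\tau_*}r(\Pi_t)dt=G(\pi)>0$. Some path of $\Pi$ therefore reaches $\{r>0\}$ without leaving $\cC_c$. As $\{r>0\}$ is a convex subset of $\cC_c$, the latter is path connected.

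For (ii), let $\Phi_c$ be the restriction to $\cD_c$ of the retraction $\cM_c\to\cN_c$ from Lemma \ref{lem:myopic}.

To prove (iii), put $c_1:=c'-c>c$ and define $f:\cM_c\to\cP$ by
\[f_i(\pi):=\frac{\pi_i\left(2c_1-|\mu_i-m(\pi)|^2\right)^+}{\sum_j\pi_j\left(2c_1-|\mu_j-m(\pi)|^2\right)^+}.\]
The denominator is at least $2c_1-v(\pi)>0$, so $f$ is continuous. The means charged by $f(\pi)$ lie within $\sqrt{2c_1}$ of $m(\pi)$, so $f$ takes values in $\cN_{c_1}\subset\cD_{c'}$. For the same reason, each $i$ charged by $f(\pi)$ satisfies
\[v(\pi)+|\mu_i-m(\pi)|^2\leq2c+2c_1=2c'.\]
Lemma \ref{lem:segment}, applied with the cost $c'$, shows that for every $\pi\in\cD_c$ the segment from $\pi$ to $f(\pi)$ lies in $\cD_{c'}$. We obtain the following homotopies of maps $\cD_c\to\cD_{c'}$:
\[\text{inclusion}\ \simeq\ f\ \simeq\ f\circ\Phi_c\ \simeq\ \Phi_c.\]
The first runs along these segments. The second is the composition of $f$ with the deformation in Lemma \ref{lem:myopic}. The third runs along the segments attached to the points $\Phi_c(\pi)\in\cN_c\subset\cD_c$.
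\end{proof}

In terms of persistent homology, the theorem says that every feature of the union of balls occurs in the stopping region with exactly the same birth and death values, and that all other features are short-lived.

\begin{corollary}\label{cor:homology}
For singular homology with any coefficients there are decompositions
\[H_j(\cD_c)=H_j(\cN_c)\oplus E_j(c),\qquad j\geq0,\]
which are respected by the maps induced by increasing $c$. The map $E_j(c)\to E_j(c')$ is zero whenever $c'>2c$.
\end{corollary}

\begin{proof}
Let $E_j(c)$ be the kernel of $H_j(\cD_c)\to H_j(\cM_c)$. The composition $H_j(\cN_c)\to H_j(\cD_c)\to H_j(\cM_c)$ is an isomorphism by Lemma \ref{lem:myopic}, which gives the decomposition. All of these maps come from inclusions, so they commute with increasing $c$. Finally, $E_j(c)$ is also the kernel of $(\Phi_c)_*$, and the last claim follows from Theorem \ref{thm:cech}(iii).
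\end{proof}

\section{The free boundary problem}\label{sec:fb}

Assumption \ref{ass} is in force in this section. Only the distances $\alpha_{ij}$ matter, so by (A1) we may take $d=n-1$ and place the origin at the circumcenter of the means. Then $|\mu_i|=R$ for all $i$ and some $R>0$. The formulas
\[u_i(y):=e^{\mu_i\cdot y},\qquad Z(y):=\sum_iu_i(y),\qquad \pi_i(y):=u_i(y)/Z(y)\]
define an analytic diffeomorphism from $\R^{n-1}$ onto the interior of $\cP$. The coordinate $y$ is a linear function of the log-odds, and $y=0$ is the uniform prior. We regard $G,r,r_i,m,v$ as functions of $y$, and write $C$ and $D$ for the subsets of $\R^{n-1}$ corresponding to $\cC_c$ and $\cD_c$.

By \eqref{eq:bayes} we have $\Pi_t=\pi(Y_t)$ with $Y_t:=y+X_t$, and $Y$ has the generator $\cL:=\frac12\Delta+m\cdot\nabla$. This operator is uniformly elliptic with smooth coefficients. The classical interior regularity theory for optimal stopping \cite{friedman,krylov}, applied on balls, shows that $G$ is locally $C^{1,1}$, is smooth in $C$, and solves
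\begin{equation}\label{eq:fb}
\begin{cases}
\cL G=-r,\quad G>0&\text{in }C,\\
G=0,\quad\nabla G=0&\text{on }D.
\end{cases}
\end{equation}
For $\beta\geq1$, let $T_\beta:\cP\to\cP$ be the sharpening map $(T_\beta\pi)_i:=\pi_i^\beta/\sum_j\pi_j^\beta$. In our coordinates it is the dilation $y\mapsto\beta y$.

\begin{theorem}\label{thm:fb}
Suppose that Assumption \ref{ass} holds, and let $\kappa:=2+\log n$.
\begin{enumerate}[(i)]
\item $G(T_\beta\pi)\leq\beta^\kappa G(\pi)$ for all $\pi\in\cP$ and $\beta\geq1$. In particular, $T_\beta(\cD_c)\subset\cD_c$.
\item If $\cC_c\neq\emptyset$, there is a function $b$ from the unit sphere of $\R^{n-1}$ to $(0,\infty]$ such that
\[D=\left\{y\neq0:\ |y|\geq b(y/|y|)\right\}.\]
The set $\{b<\infty\}$ is open, and $b$ is real-analytic on it.
\item If (A2) holds strictly, then $\cN_c$ is the union of the faces with fewer than $1/s$ vertices, and the inclusion $\cN_c\hookrightarrow\cD_c$ is a homotopy equivalence.
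\end{enumerate}
\end{theorem}

For $n=2$ the unit sphere has two points, and (ii) gives the two boundaries of \cite{cz}. The proof rests on dividing the gain $G$ among the classes. Let $G_i(y)$ be the value at $e_i$ of the tangent plane to $\pi\mapsto G(\pi)$ at $\pi(y)$. Since $\nabla\pi_i=\pi_i(\mu_i-m)$, we have
\begin{equation}\label{eq:Gi}
G=\sum_i\pi_iG_i,\qquad\nabla G=\sum_i\pi_iG_i\,(\mu_i-m).
\end{equation}
The $G_i$ are continuous on $\R^{n-1}$, smooth in $C$, and zero on $D$. Let $\cL_i:=\frac12\Delta+\mu_i\cdot\nabla$ be the generator of $Y$ under $\PP_i$. For smooth $f$ we have $(\Delta-R^2)(u_if)=2u_i\cL_if$ and $(\Delta-R^2)(Zf)=2Z\cL f$. Consequently, for smooth $f_1,\dots,f_n$,
\begin{equation}\label{eq:mixture}
\cL\Big(\sum_i\pi_if_i\Big)=\sum_i\pi_i\cL_if_i.
\end{equation}

\begin{lemma}\label{lem:classwise}
In $C$ we have $\cL_iG_i=-r_i$ for each $i$, and $\sum_i\pi_i(\mu_i-m)\cdot\nabla G_i=-2r$.
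\end{lemma}

\begin{proof}
Put $w:=ZG$, so that $(\Delta-R^2)w=-2Zr$ in $C$. By \eqref{eq:Gi} and $\nabla Z=Zm$,
\begin{equation}\label{eq:w}
w=\sum_ju_jG_j,\qquad\nabla w=\sum_ju_jG_j\mu_j.
\end{equation}
Likewise $Zr=\sum_ju_jr_j$ and $\nabla(Zr)=\sum_ju_jr_j\mu_j$, because $\sum_ju_j(\mu_j-m)=0$ implies $\sum_ju_j\nabla r_j=0$. By (A1) there are $\lambda_i\in\R$ and $\nu_i\in\R^{n-1}$ such that $\lambda_i+\nu_i\cdot\mu_j$ equals $1$ for $j=i$ and $0$ otherwise. The operator $\lambda_i+\nu_i\cdot\nabla$ sends $w$ to $u_iG_i$ and $Zr$ to $u_ir_i$, and it commutes with $\Delta-R^2$. Hence $(\Delta-R^2)(u_iG_i)=-2u_ir_i$, which is the first claim.

Differentiating the first equation in \eqref{eq:w} and comparing with the second gives $\sum_ju_j\nabla G_j=0$. Taking the divergence of the second gives $\sum_ju_j\mu_j\cdot\nabla G_j=(\Delta-R^2)w=-2Zr$. Together these yield the second claim.
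\end{proof}

The set $C$ is unbounded in general, so we need an a priori estimate before applying a maximum principle.

\begin{lemma}\label{lem:bounded}
The function $\sum_i\pi_iG_i^2$ is bounded on $\R^{n-1}$.
\end{lemma}

\begin{proof}
Fix an interior prior $\pi$ with optimal time $\tau_*$, and let $\ell_i:=\E_i[c\tau_*-\log\Pi^i_{\tau_*}]\geq0$. Under a prior $q$, the procedure that stops at $\tau_*$ and reports $\Pi^\pi_{\tau_*}$ has risk $\sum_iq_i\ell_i$. This is at least $V_*(q)$, with equality at $q=\pi$, so it is the tangent plane to $V_*$ at $\pi$. The tangent plane to $g$ at $\pi$ takes the value $-\log\pi_i$ at $e_i$. Thus $G_i=-2\log\pi_i-2\ell_i$.

The process $1/\Pi^i$ is a positive $\PP_i$-martingale, so Jensen's inequality gives $\E_i[-\log\Pi^i_{\tau_*}]\leq-\log\pi_i$. It follows that
\[-2c\,\E_i[\tau_*]\leq G_i\leq-2\log\pi_i.\]
The sum $\sum_i\pi_i\log^2\pi_i$ is bounded. By the Markov property and \eqref{eq:mean.time},
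\[\sum_i\pi_i\,\E_i[\tau_*]^2\leq\E_\pi[\tau_*^2]=2\,\E_\pi\int_0^{\tau_*}\E_{\Pi_t}[\tau_*]\,dt\leq2\left(\frac{\log n}{c}\right)^2,\]
which finishes the proof.
\end{proof}

We come to the key step. Let $a_i:=\log(\pi_i/s)$ and define
\begin{equation}\label{eq:P}
P:=\sum_i\pi_i\left(a_iG_i+\tfrac14G_i^2\right)-2G.
\end{equation}
The average $\bar a:=\sum_i\pi_ia_i=-g-\log s$ is at least $-\log n$, and $a_i-\bar a=(\mu_i-m)\cdot y$. By \eqref{eq:Gi} we get $\sum_i\pi_ia_iG_i=y\cdot\nabla G+\bar aG$, and so
\begin{equation}\label{eq:P.lower}
y\cdot\nabla G-\kappa G\leq P.
\end{equation}
The purpose of the squares in \eqref{eq:P} is to cancel a term of unknown sign in $\cL P$.

\begin{proposition}\label{prop:P}
We have $\cL P\geq r^2/v$ in $C$, and $P\leq0$ on $\R^{n-1}$.
\end{proposition}

\begin{proof}
Since $\nabla a_i=\mu_i-m$ and $\Delta a_i=-v=|m|^2-R^2$, we have $\cL_ia_i=\frac12|\mu_i-m|^2=\frac12r_i+c$. By Lemma \ref{lem:classwise}, in $C$,
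\begin{align*}
\cL_i(a_iG_i)&=-a_ir_i+\tfrac12r_iG_i+cG_i+(\mu_i-m)\cdot\nabla G_i,\\
\cL_i\left(\tfrac14G_i^2\right)&=-\tfrac12r_iG_i+\tfrac14|\nabla G_i|^2.
\end{align*}
We add these and average with weights $\pi_i$. Using \eqref{eq:mixture}, the second identity in Lemma \ref{lem:classwise}, and $\cL(-2G)=2r$, we arrive at
\[\cL P=-\Xi+cG+\tfrac14\sum_i\pi_i|\nabla G_i|^2.\]
The first two terms are nonnegative, by (A2) and $G\geq0$. Lemma \ref{lem:classwise} and the Cauchy--Schwarz inequality give $4r^2\leq v\sum_i\pi_i|\nabla G_i|^2$, which proves the first claim.

The function $P$ is continuous and vanishes on $D$. It is bounded by Lemma \ref{lem:bounded} and the boundedness of $\sum_i\pi_ia_i^2$. For $y\in C$, apply Dynkin's formula up to the exit times from an exhaustion of $C$ by relatively compact open sets. These times increase to $\tau_*<\infty$, so bounded convergence gives $P(y)\leq\E_{\pi(y)}[P(Y_{\tau_*})]=0$.
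\end{proof}

The positive term $r^2/v$ leaves room to tilt the radial direction. This is what rules out singular points of the free boundary.

\begin{lemma}\label{lem:cone}
If $y_0\in\partial C$, then $r(y_0)<0$, and there are $\epsilon,t_0>0$ such that $y_0+t\xi\in D$ whenever $0\leq t\leq t_0$ and $|\xi-y_0|\leq\epsilon/2$.
\end{lemma}

\begin{proof}
We know $r(y_0)\leq0$ from Lemma \ref{lem:myopic}. Suppose $r(y_0)=0$. As a function of $\pi$, $r$ is concave, and it is positive somewhere because $C\neq\emptyset$. Hence $\nabla r(y_0)\neq0$, and $\{r>0\}$ satisfies the interior ball condition at $y_0$. On this set $G>0$ and $\cL G<0$. Hopf's lemma gives $\nabla G(y_0)\neq0$, contradicting \eqref{eq:fb}.

We may thus choose $\delta,\eta>0$ with $r^2/v\geq3\eta$ on the ball $B:=B(y_0,2\delta)$. Let $\gamma:=\eta/(n-1+2R\delta)$. For a constant vector $h$ with $|h|\leq1$, differentiating \eqref{eq:fb} gives
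\[\cL(h\cdot\nabla G)=-h\cdot\nabla r-\big((h\cdot\nabla)m\big)\cdot\nabla G\quad\text{in }C,\]
which is bounded on $B\cap C$ uniformly in $h$. Choose $\epsilon\in(0,\delta)$ so that $\epsilon|\cL(h\cdot\nabla G)|\leq\eta$ on $B\cap C$ for all such $h$, and $\epsilon|\nabla G|\leq\gamma\delta^2$ on $B$. Given $y_1\in B(y_0,\delta)\cap C$, consider
\[F(y):=P(y)+\epsilon\,h\cdot\nabla G(y)-\gamma|y-y_1|^2\quad\text{on }\Omega:=C\cap B(y_1,\delta).\]
Proposition \ref{prop:P} and the choice of constants give $\cL F\geq\eta$ in $\Omega$. Moreover $F\leq0$ on $\partial\Omega$: on $\partial C$ because $P$ and $\nabla G$ vanish there, and on $\partial B(y_1,\delta)$ because $P\leq0$. The maximum principle yields $F(y_1)\leq0$. By \eqref{eq:P.lower}, we conclude that
\[(y+\epsilon h)\cdot\nabla G(y)\leq\kappa G(y)\qquad\text{for }y\in B(y_0,\delta),\ |h|\leq1,\]
the inequality being trivial on $D$. In particular $\xi\cdot\nabla G(y)\leq\kappa G(y)$ whenever $y$ and $\xi$ are both within $\epsilon/2$ of $y_0$. As $G(y_0)=0$, Gr\"onwall's inequality along $t\mapsto y_0+t\xi$ gives the claim.
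\end{proof}

We will use the following two regularity theorems. Let $w\geq0$ be $C^{1,1}$ near a point $y_0\in\partial\{w>0\}$, with $\Delta w=f$ in $\{w>0\}$, where $f$ is positive and $C^1$ near $y_0$. Suppose $\{w=0\}$ has positive lower Lebesgue density at $y_0$. By Caffarelli's theorem \cite{caffarelli}, near $y_0$ the set $\{w>0\}$ is one side of a $C^1$ hypersurface, and $w$ is $C^2$ up to it. If in addition $f$ is an analytic function of $(y,w)$, the hypersurface is real-analytic by the theorem of Kinderlehrer and Nirenberg \cite{kn}.

\begin{proof}[Proof of Theorem \ref{thm:fb}]
By \eqref{eq:P.lower} and Proposition \ref{prop:P}, $y\cdot\nabla G\leq\kappa G$. Hence $\beta\mapsto\beta^{-\kappa}G(\beta y)$ is nonincreasing. This proves (i) in the interior of $\cP$, and continuity extends it to the boundary.

For (ii), note that $C\neq\emptyset$ since $\cC_c$ is relatively open. We first check that $0\in C$. By (i), $C$ contains $ty$ for all $y\in C$ and $t\in(0,1]$, so $0\in\overline C$. If $0\in\partial C$, Lemma \ref{lem:cone} would place a neighborhood of $0$ in $D$, which is absurd. Thus $b(\omega):=\inf\{t>0:t\omega\in D\}$ is positive, and (i) gives the stated form of $D$.

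Suppose $b(\omega)<\infty$ and let $y_0:=b(\omega)\omega\in\partial C$. The function $w=ZG$ satisfies $\Delta w=R^2w-2Zr$ in $C$. By Lemma \ref{lem:cone}, the right side is positive near $y_0$, and $D$ contains a truncated open cone with vertex $y_0$ and axis $\omega$. The two theorems above show that $\partial C$ is a real-analytic hypersurface near $y_0$. It is transversal to $\omega$ because the cone lies on one side of it. The implicit function theorem now shows that $b$ is finite and real-analytic near $\omega$.

It remains to prove (iii). If $\bar\pi_S$ is the uniform prior on $S$, then
\[0>\Xi(\bar\pi_S)=-r(\bar\pi_S)\log(s|S|).\]
So $s|S|\neq1$, and $r(\bar\pi_S)>0$ when $|S|>1/s$. If instead $|S|<1/s$, let $\hat\pi$ maximize $v$ over $\cP_S$. The derivative of $v$ in the direction $e_i-e_j$ is $r_i-r_j$, so $r_i(\hat\pi)=r(\hat\pi)$ on the support of $\hat\pi$. Therefore
\[0>\Xi(\hat\pi)=r(\hat\pi)\left(-g(\hat\pi)-\log s\right).\]
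The last factor is at least $-\log(s|S|)>0$, which gives $\rad(S)^2<2c$. Letting $k$ be the largest integer strictly below $1/s$, we have shown that $\cN_c$ consists of the faces with at most $k$ vertices, and that $\zeta:=2c-\max_{|S|\leq k}\rad(S)^2>0$. If $k\geq n$ there is nothing more to prove, so assume $k<n$.

Write $\pi_{(1)}\geq\dots\geq\pi_{(n)}$ for the ordered coordinates. Every $\pi\in\cD_c$ has $\pi_{(k+1)}<\pi_{(1)}$. Otherwise $T_\beta\pi$ would converge, as $\beta\to\infty$, to some $\bar\pi_S$ with $|S|>k$, and (i) would put this point in $\cD_c$ although $r(\bar\pi_S)>0$. By compactness there is a $\lambda<1$ with $\pi_{(k+1)}\leq\lambda\pi_{(1)}$ on $\cD_c$. Hence $(T_\beta\pi)_{(k+1)}\leq\lambda^\beta$ for all $\pi\in\cD_c$.

Define a continuous map $Q:\cD_c\to\cN_c$ by
\[Q_i(\pi):=\frac{(\pi_i-\pi_{(k+1)})^+}{1-z(\pi)},\qquad z(\pi):=\sum_j\min(\pi_j,\pi_{(k+1)})\leq n\pi_{(k+1)}.\]
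It fixes $\cN_c$, and $\pi=(1-z(\pi))Q(\pi)+z(\pi)q'$ for some $q'\in\cP$. Fix $\beta$ so large that $n\lambda^\beta\max_{i,j}\alpha_{ij}^2\leq\zeta$. Then \eqref{eq:segment} holds at $T_\beta\pi$ for every $\pi\in\cD_c$, so the segment from $T_\beta\pi$ to $Q(T_\beta\pi)$ lies in $\cD_c$. By first raising the exponent from $1$ to $\beta$ and then following this segment, we obtain a homotopy in $\cD_c$ from the identity to $Q\circ T_\beta$. It keeps $\cN_c$ inside $\cN_c$ throughout. Hence $Q\circ T_\beta$ is a homotopy inverse of the inclusion.
\end{proof}

\section{Behavior in the information ratio}\label{sec:ratio}

By Brownian scaling, multiplying all the means by $\lambda$ has the same effect on the stopping region as dividing $c$ by $\lambda^2$. Our results can therefore be read as statements about the signal-to-noise ratio. For equidistant classes, the single threshold $K=8$ of \cite{cz} becomes a cascade of $n-1$ thresholds.

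\begin{corollary}\label{cor:cascade}
Suppose $\alpha_{ij}=\alpha$ for all $i\neq j$. Let $K=\alpha^2/c$, $K_1:=\infty$, and $K_k:=4k/(k-1)$ for $2\leq k\leq n$.
\begin{enumerate}[(i)]
\item If $K\leq K_n$, then it is optimal to stop at once for every prior.
\item If $K>K_n$, then the continuation region is nonempty and parts (i) and (ii) of Theorem \ref{thm:fb} apply.
\item If $K_{k+1}<K<K_k$ for some $1\leq k\leq n-1$, then $\cD_c$ is homotopy equivalent to a wedge of $\binom{n-1}{k}$ spheres of dimension $k-1$. The same is true for all sufficiently small perturbations of the means.
\end{enumerate}
\end{corollary}

\begin{proof}
A set of $k$ labels has $\rad(S)^2=\alpha^2(k-1)/(2k)$, which is at most $2c$ exactly when $K\leq K_k$. As $K_n>4$, (i) and (ii) follow from Theorem \ref{thm:cech}(i) and Example \ref{ex:equi}. In (iii) we have $k<K/(K-4)<k+1$. By Theorem \ref{thm:fb}(iii) and Examples \ref{ex:equi} and \ref{ex:near}, $\cD_c$ is homotopy equivalent to the $(k-1)$-skeleton of $\cP$. Collapsing the star of $e_1$ in this skeleton leaves one sphere for each $k$-subset of $\{2,\dots,n\}$.
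\end{proof}

For an arbitrary configuration, the summands $E_j(c)$ of Corollary \ref{cor:homology} vanish once the signal is strong enough.

\begin{proposition}\label{prop:strong}
For any distinct means there is a $c_0>0$ such that, for $c\leq c_0$, the region $\cD_c$ is a disjoint union of $n$ compact sets, the $i$th of which is star-shaped about $e_i$.
\end{proposition}

\begin{proof}
The function $v$ vanishes only at the vertices, and $\cD_c\subset\cM_c$. So for small $c$ the region $\cD_c$ is the disjoint union of the sets $\cD_c^i:=\cD_c\cap\{\pi_i\geq2/3\}$, which shrink to the vertices as $c\downarrow0$. Fix $i$, and translate the means so that $\mu_i=0$. Then $\PP_i$ is Wiener measure. By \eqref{eq:segment2} it suffices to show that $\sum_j\pi_j|\mu_j|^2\leq2c$ on $\cD^i_c$ for small $c$.

If not, there are $c_l\downarrow0$ and $\pi^l\in\cD^i_{c_l}$ with $\epsilon_l:=\sum_j\pi^l_j|\mu_j|^2>2c_l$. We have $\epsilon_l\to0$, and along a subsequence $\pi^l_j|\mu_j|^2/\epsilon_l\to p_j$ for a probability vector $p$ with $p_i=0$. For the prior $\pi^l$ and any $\tau\in\cT_b$,
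\[0\geq\frac{J_\tau(\pi^l)}{\epsilon_l}\geq\E_i\int_0^\tau\left(\frac{Z_tv(\Pi_t)}{\epsilon_l}-Z_t\right)dt,\qquad Z_tv(\Pi_t)=\sum_j\pi^l_j|\mu_j|^2L^j_t-\frac{1}{Z_t}\Big|\sum_j\pi^l_jL^j_t\mu_j\Big|^2,\]
where $Z_t=Z_t^{\pi^l}$. Since $\pi^l_j=O(\epsilon_l)$ for $j\neq i$, the integrand converges pointwise to $\Lambda_t-1$, where $\Lambda:=\sum_jp_jL^j$. Its absolute value is at most $\sum_jL^j_t$. Dominated convergence gives $\E_i\int_0^\tau(\Lambda_t-1)dt\leq0$. But $\Lambda$ is a $\PP_i$-martingale with $\Lambda_0=1$, and $\Lambda_1$ is not constant. For $\tau=1+\mathbf{1}_{\{\Lambda_1>1\}}$ the expectation equals $\E_i[(\Lambda_1-1)^+]>0$, a contradiction.
\end{proof}

\section{Illustration and comparison with the classic problem}\label{sec:illustration}

In the hard classification problem the penalty is $1-\max_i\pi_i$. The value function is concave, so the priors at which one stops and declares $i$ form a convex set containing $e_i$. These sets are disjoint: when the two largest coordinates tie, observing for a short time $t$ lowers the expected penalty by an amount of order $\sqrt t$. The classic stopping region thus has $n$ contractible components, whatever the means and the cost.

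Table \ref{tab} shows how differently the soft problem behaves. For instance, with three equidistant classes and $6<K<8$, no two classes are worth telling apart, yet it pays to observe when all three are in doubt. The stopping region then surrounds the continuation region.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
 & $K\leq16/3$ & $16/3<K<6$ & $6<K<8$ & $K>8$\\ \hline
soft, $n=3$ & all of $\cP$ & all of $\cP$ & circle & $3$ points\\
soft, $n=4$ & all of $\cP$ & $2$-sphere & wedge of $3$ circles & $4$ points\\
hard & $n$ points & $n$ points & $n$ points & $n$ points
\end{tabular}
\medskip
\caption{Homotopy type of the stopping region for equidistant classes.}\label{tab}
\end{table}

Without any symmetry, Theorem \ref{thm:cech} still identifies the classes that the observer is willing to leave confused. It also shows that the stopping region can be as complicated as any finite complex.

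\begin{corollary}\
\begin{enumerate}[(i)]
\item Two vertices $e_i$ and $e_j$ lie in the same component of $\cD_c$ if and only if $i$ and $j$ are joined by a chain of labels in which consecutive labels $k,l$ satisfy $\alpha_{kl}^2/c\leq8$.
\item For every finite simplicial complex $A$ there are means and a cost for which $A$ is a homotopy retract of $\cD_c$. In particular, $H_j(A;\mathbb Z)$ is then a direct summand of $H_j(\cD_c;\mathbb Z)$ for all $j$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\cN_c$ is a retract of $\cD_c$, two vertices are in the same component of $\cD_c$ exactly when they are joined by edges of $\cN_c$. This is (i). For (ii), embed $A$ as a polyhedron in some $\R^d$, and choose $c$ so small that the closed $\sqrt{2c}$-neighborhood of $A$ retracts onto $A$. Take as means finitely many points of $A$ whose $\sqrt{2c}$-balls cover $A$. Then $A$ is a retract of the union of the balls. This union is homotopy equivalent to $\cN_c$, which is a retract of $\cD_c$.
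\end{proof}

In other words, the stopping region groups the classes by single-linkage clustering, with the two-class threshold of \cite{cz} as the linkage scale.

\section{Conclusion}\label{sec:conclusion}

We have shown that the merging of the two stopping boundaries in binary soft classification is the first case of a general relation between the stopping region and the \v{C}ech complex of the class means. For equidistant classes we also obtained the form and the analyticity of the free boundary in every dimension. Several questions remain.

\begin{enumerate}[(i)]
\item Is the inclusion $\cN_c\hookrightarrow\cD_c$ always a homotopy equivalence? We expect so, but beyond the trivial case $\cD_c=\cP$ we have proved it only in the settings of Theorem \ref{thm:fb}(iii) and Proposition \ref{prop:strong}. In general we know it only up to the factor $2$ in Theorem \ref{thm:cech}(iii). A different argument is needed, since the strict form of (A2) forces $\cN_c$ to be a skeleton of $\cP$.
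\item Our proofs use that the expected cross-entropy falls at the rate $v/2$, a concave function of the posterior. The corresponding rate for the quadratic loss is not concave, and it would be interesting to know what replaces the \v{C}ech complex in that case.
\item In the game of \cite{czmfg} the signal strength depends on how many players have stopped. With several classes, one can ask how an equilibrium behaves as the signal passes through the thresholds $K_k$.
\end{enumerate}

\end{document}
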